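\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{plain}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Regret by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A calculus-free proof of the regret bound for programming by rewards}

\begin{abstract}
The main theorem of \emph{Programming by Rewards} (Natarajan et al., 2020)
concerns a linear decision function with $m$ outputs, learned from one query
per round to a concave Lipschitz reward. It bounds the average regret after
$T$ rounds by $O(m\sqrt D/T^{1/4})$, where $D$ bounds the norm of the
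features. The earlier proofs we know of this bound and its relatives pass from
the sphere of perturbations to the enclosed ball by the divergence theorem.

We give a proof that stays on the sphere and takes no derivative. Each
perturbation is paired with its mirror image. The two query points then lie on
a line with a perturbed copy of the competing decision, and the slopes of a
concave function decrease along a line. This observation and one telescoping
sum give the theorem, with the original step sizes and the original constant.
The same argument covers noisy rewards and two-point feedback.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Suppose a service must choose a few timeouts whenever a request arrives. It
computes them as linear functions of many measured features, serves the
request, and receives a single score. The coefficients are to be tuned from
these scores alone. This is the linear case of \emph{programming by rewards}
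(PBR), studied by Natarajan et al.~\cite{pbr}. Their algorithm adds a random
perturbation to the $m$ decisions and moves the coefficients along that
perturbation, in proportion to the score. Their main result
\cite[Theorem~3]{pbr} is a regret bound that depends on $m$ and not on the
number of features.

The difficulty is to show that such a step makes progress on average, although
the reward need not be differentiable. Earlier analyses of this step take one
of two routes:
\begin{enumerate}
\item The \textbf{smoothing route} of Flaxman, Kalai and McMahan~\cite{fkm}
averages the reward over a ball. Stokes' theorem identifies the mean step with
the gradient of this average. One bounds the regret for the averaged reward and
then transfers the bound back. This is the route of~\cite{pbr} and of the
textbooks~\cite{hazan,lattimore}.
\item The \textbf{vector-field route} of He and Zhang~\cite{hezhang} applies
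the divergence theorem to a Lipschitz vector field built from the reward. It
then uses the tangent inequality at almost every point of the ball.
\end{enumerate}
Both routes evaluate the mean step exactly, whereas the theorem needs only a
lower bound on one of its components. We obtain that bound by comparing the
reward at three collinear points.

Our contributions are as follows:
\begin{enumerate}
\item We prove the progress inequality (Lemma~\ref{lem:reflect}) by a
reflection, with no smoothing, differentiation or volume computation.
\item We deduce the theorem of~\cite{pbr} with its exact constant
(Theorem~\ref{thm:main}). No lemma from~\cite{pbr} or~\cite{fkm} is used.
\item We derive the bound for every concave Lipschitz reward, with no
boundedness assumption, when the iterates are kept in a ball. We also derive
the two-point rate (Corollaries~\ref{cor:auto} and~\ref{cor:two}).
\end{enumerate}

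\noindent\textbf{Paper Organization}: Section~\ref{sec:problem} fixes the
model, and Section~\ref{sec:learning} gives the idea and the results.
Section~\ref{sec:comparison} compares the statement and the proof with their
predecessors. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss
earlier work and conclude. The proofs are in Appendix~\ref{app:proofs}.

\section{Problem Formulation}
\label{sec:problem}

\textbf{Notation.} Vectors carry the Euclidean norm and inner product, and
matrices carry the Frobenius ones. The constants $L,C,D,\rho$ are positive.

\subsection{Rewards and decision functions}

\begin{defn}[Reward]
A \emph{reward} is a concave function $r:\R^m\to\R$ such that
$|r(a)-r(b)|\le L\|a-b\|$ for all $a,b\in\R^m$.
\end{defn}

A linear decision function is a matrix $w\in\R^{m\times p}$, which maps
features $x\in\R^p$ to the decision $wx$. The learner keeps its matrix in a
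closed convex set $K\subseteq\R^{m\times p}$ containing $0$. We write $\Pi_K$
for the nearest-point projection onto $K$. The choice $K=\R^{m\times p}$ is
allowed and means that nothing is projected.

\subsection{Feedback and regret}

In round $t$ the learner holds $w_t\in K$, sees features $x_t$ with
$\|x_t\|\le D$, and computes $a_t=w_tx_t$. Let $\F_t$ be the history up to this
point. The learner draws $u_t$ uniformly from the unit sphere of $\R^m$,
independently of $\F_t$. It queries the reward at $a_t+\delta u_t$, where
$\delta>0$, and receives a number $y_t$.

\begin{defn}[Feedback]
\label{def:feedback}
The feedback \emph{has scale $C$} if, in every round,
\begin{equation}
\label{eq:feedback}
\E[y_t^2]\le C^2
\qquad\text{and}\qquad
\E[y_tu_t\mid\F_t]=\E[r(a_t+\delta u_t)u_t\mid\F_t].
\end{equation}
\end{defn}

The basic case is \emph{exact feedback}, $y_t=r(a_t+\delta u_t)$, with
$|r|\le C$ at the queried points. The second condition also holds if we add
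noise that has mean zero given $\F_t$ and $u_t$.

\begin{defn}[Regret]
The average regret against matrices of norm at most $\rho$ is
\[
R_T=\max_{w\in K,\ \|w\|\le\rho}\ \frac1T\,
\E\sum_{t=1}^T\big(r(wx_t)-r(a_t)\big).
\]
\end{defn}

For a fixed sequence of features, this is the regret bounded in~\cite{pbr}.

\section{Learning Algorithm}
\label{sec:learning}

\subsection{Intuition behind the proof}

Let $a$ be the current decision and $b$ a competing one. Reflect the
perturbation $u$ in the hyperplane orthogonal to $b-a$, and call the result
$u'$. The two perturbations are equally likely, and their components along
$b-a$ are opposite. Their combined pull towards $b$ is therefore governed by
the difference $r(a+\delta u)-r(a+\delta u')$.

Say that $u$ is the one that leans towards $b$. Then the points
\[
a+\delta u'\quad\longrightarrow\quad a+\delta u
\quad\longrightarrow\quad b+\delta u
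\]
lie on one line, in this order. By concavity, the slope of $r$ over the first
segment is at least its slope over the second. The first slope is what drives
the learner. The rise over the second segment is the regret $r(b)-r(a)$, up to
an error of $2L\delta$. Averaging gives the following lemma.

\begin{lem}[Progress]
\label{lem:reflect}
Let $r$ be a reward, let $\delta>0$, and let $u$ be uniform on the unit sphere
of $\R^m$. For all $a,b\in\R^m$,
\[
\frac m\delta\,\E\big[r(a+\delta u)\ip{u}{b-a}\big]\ \ge\ r(b)-r(a)-2L\delta .
\]
\end{lem}

\begin{rem}
The lemma does not follow from $\E u=0$ and $\E uu^{\top}=I/m$ alone. These
identities also hold when $u$ is uniform on the $2m$ signed coordinate vectors.
For that distribution take $m\ge3$, $r(a)=\min_i a_i$, $L=1$, $a=0$ and
$b=-\lambda(1,\dots,1)$ with $\lambda>4\delta$. The left side is
$-m\lambda/2$, which is less than the right side $-\lambda-2\delta$.
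\end{rem}

\subsection{Learning linear models}

Algorithm~\ref{alg:linear} is Algorithm~3 of~\cite{pbr}, with the starting
point and the optional projection written out.

\begin{algorithm}[h]
\caption{Learning a linear decision function~\cite{pbr}}
\label{alg:linear}
\begin{algorithmic}[1]
\State \textbf{Input:} step size $\eta>0$, perturbation size $\delta>0$, set $K$
\State $w_1=0$
\For{$t=1,\dots,T$}
\State Receive $x_t$ and put $a_t=w_tx_t$
\State Draw a uniform unit vector $u_t\in\R^m$, query $a_t+\delta u_t$, and
receive $y_t$
\State $w_{t+1}=\Pi_K\big(w_t+\eta\frac m\delta\,y_t\,u_tx_t^{\top}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:main}
Let $r$ be a reward and let $\|x_t\|\le D$ for all $t$. If the feedback has
scale $C$, then Algorithm~\ref{alg:linear} satisfies
\begin{equation}
\label{eq:general}
R_T\le\frac{\rho^2}{2\eta T}+\frac{\eta m^2C^2D^2}{2\delta^2}+2L\delta .
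\end{equation}
In particular, for
\begin{equation}
\label{eq:tuning}
\delta=\Big(\frac{m\rho CD}{2L\sqrt T}\Big)^{1/2},
\qquad
\eta=\frac{\rho\delta}{mCD\sqrt T},
\end{equation}
we have
\begin{equation}
\label{eq:main}
R_T\le\frac{2\sqrt{2m\rho LCD}}{T^{1/4}} .
\end{equation}
\end{thm}

When the iterates are projected onto a ball, the scale of exact feedback need
not be assumed.

\begin{cor}
\label{cor:auto}
Let $K=\{w:\|w\|\le\rho\}$, let the feedback be exact, and put
$C=2(|r(0)|+L\rho D)$. With the parameters~\eqref{eq:tuning}, the
bound~\eqref{eq:main} holds for every reward $r$ and every $T\ge1$.
\end{cor}

A second query per round improves the rate, as noted in~\cite{pbr}.

\begin{cor}
\label{cor:two}
Let $y_t=\frac12\big(r(a_t+\delta u_t)-r(a_t-\delta u_t)\big)$, and take
$\delta=\rho D/\sqrt T$ and $\eta=\rho/(mLD\sqrt T)$. Then, for every reward
$r$ and every choice of $K$,
\[
R_T\le (m+2)\rho LD/\sqrt T .
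\]
\end{cor}

Learning $m$ constants is the case $p=1$, $x_t=1$. For fixed $\rho$, $L$ and
$C$, the bounds $O(m/T^{1/4})$ and $O(m/\sqrt T)$ quoted in
\cite[Theorems~1 and~2]{pbr} therefore follow as well.

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

\subsection{Is the whole theorem recovered?}

Yes. The proof in~\cite{pbr} takes the parameter set to be the ball of radius
$mW$, for a constant $W$. Put $\rho=mW$ in Theorem~\ref{thm:main}. Then
\eqref{eq:tuning} gives exactly the parameters chosen there, and
\eqref{eq:main} becomes the final inequality of that proof:
\[
R_T\le\frac{2m\sqrt{2WLCD}}{T^{1/4}}
=O\Big(\frac{m}{T^{1/4}}\sqrt{\max_t\|x_t\|}\Big)
\qquad\text{for } D=\max_t\|x_t\|.
\]
As in~\cite{pbr}, the $O(\cdot)$ hides $W$, $L$ and $C$.

The statement of \cite[Theorem~3]{pbr} mentions only concavity and Lipschitz
continuity. Its proof adds three conditions, which we treat as follows.
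\begin{enumerate}
\item \textbf{Bounded competitors.} We keep this condition, which cannot be
dropped. For $m=p=1$, $r(a)=a$ and $x_t=1$, the regret against all of $\R$ is
infinite.
\item \textbf{Bounded rewards.} The proof assumes $|r|\le C$ on all of $\R^m$.
Taken literally, this forces a concave $r$ to be constant. We require the bound
only for the observed values, and only in mean square.
Corollary~\ref{cor:auto} supplies a suitable $C$ for the projected algorithm.
\item \textbf{Projection.} The printed algorithm does not project, while the
lemma invoked in its analysis does. Theorem~\ref{thm:main} covers both
versions.
\end{enumerate}

\subsection{What makes the proof simpler?}

All three routes end with the same telescoping sum. They differ in how they
show that a step makes progress, and Table~\ref{tab:compare} lists what each
needs for this.

\begin{table}[h]
\caption{Ingredients of the progress inequality.}
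\label{tab:compare}
\small
\begin{tabular}{lccc}
\toprule
 & Smoothing~\cite{fkm,hazan,lattimore} & Vector field~\cite{hezhang} & Reflection\\
\midrule
Auxiliary object & averaged reward & Lipschitz field & mirror point\\
Divergence theorem & yes & yes & no\\
Area-to-volume ratio of a ball & yes & yes & no\\
Gradients & of the average & almost everywhere & none\\
Use of concavity & tangent planes & tangent planes & three points\\
\bottomrule
\end{tabular}
\end{table}

We use two facts about the uniform distribution on the sphere: it is invariant
under orthogonal maps, and its squared coordinates sum to $1$. Since no
gradient appears, corners of $r$ need no approximation argument or appeal to
almost-everywhere differentiability. The case $m=1$ needs no separate
treatment.

Removing the averaged reward also removes a step that is easy to get wrong. The
proof in~\cite{pbr} averages over the sphere, whereas the gradient identity
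of~\cite{fkm} requires the ball. For $m=1$ and $r(a)=-|a|$, the spherical
average is constant on $(-\delta,\delta)$, but the estimator has mean
$-a/\delta$ there. Averaging over the ball repairs that proof.

\section{Related Work}
\label{sec:related}

\textbf{One-point gradient methods.} Spherical gradient estimates go back to
Nemirovski and Yudin~\cite{ny}. Their online analysis, which is the closest
ancestor of Theorem~\ref{thm:main}, is due to Flaxman et al.~\cite{fkm}. The
squared-distance argument in Appendix~\ref{app:main} is
Zinkevich's~\cite{zinkevich}, in the randomized form used in~\cite{fkm}.
Shamir~\cite{shamir} analyzes two-point feedback and obtains a better
dependence on the dimension than Corollary~\ref{cor:two} does.

\textbf{Approximate subgradients.} The inequality in Lemma~\ref{lem:reflect} is
not new, as it follows from the smoothing identity of~\cite{fkm}.
Lattimore~\cite[Section~5.2]{lattimore} singles out an inequality of this kind
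as the property an estimator should have. Nesterov and Spokoiny~\cite{ns} prove
a Gaussian counterpart. He and Zhang~\cite[Appendix~A]{hezhang} prove a variant
by the divergence theorem. They use it for a high-probability bound without a
Lipschitz assumption, which we do not claim. Our contribution is the proof of
the lemma, for which we know no earlier source.

\textbf{Symmetrization.} Pairing two outcomes so that a sum of two terms has a
definite sign is a classical device. It underlies the usual proof of
Chebyshev's inequality for similarly ordered sequences~\cite{hlp}. Pairing
points of a sphere by a reflection is familiar from two-point
symmetrization~\cite{bt}.

\textbf{Exploration in decision space.} Vemula, Sun and Bagnell~\cite{vemula}
showed, for online linear regression, that perturbing the prediction gives a
$T^{-1/4}$ bound independent of the number of features. Saha et
al.~\cite{saha} determine the optimal regret, up to logarithmic factors, for a
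scalar decision and adversarial losses. Both works analyze their gradient
methods with the estimator of~\cite{fkm}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The regret bound for linear PBR follows from one reflection, one comparison of
slopes and one telescoping sum. The argument needs the reward to be concave as
a function of the parameters. It therefore does not address the decision trees
of~\cite{pbr}, for which that paper leaves a regret bound as an open question.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:reflect}}

The case $a=b$ is trivial. Otherwise write $b-a=\ell e$ with $\ell>0$ and
$\|e\|=1$, and put
\[
s=\ip ue,\qquad u'=u-2se,\qquad \Delta=r(b)-r(a)-2L\delta .
\]
If $s>0$, the points $a+\delta u'$, $a+\delta u$, $b+\delta u$ lie in this
order on a line, with gaps $2\delta s$ and $\ell$. Concavity and then the
Lipschitz condition give
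\[
\frac{r(a+\delta u)-r(a+\delta u')}{2\delta s}
\ \ge\ \frac{r(b+\delta u)-r(a+\delta u)}{\ell}
\ \ge\ \frac\Delta\ell ,
\]
so that
\begin{equation}
\label{eq:pair}
\ell s\,\big(r(a+\delta u)-r(a+\delta u')\big)\ \ge\ 2\delta s^2\Delta .
\end{equation}
Exchanging $u$ and $u'$ negates $s$ and leaves both sides of~\eqref{eq:pair}
unchanged. Hence~\eqref{eq:pair} also holds for $s<0$, and it is trivial for
$s=0$.

Now take expectations. The pair $(u',-s)$ has the same law as $(u,s)$, so the
left side has mean $2\,\E[r(a+\delta u)\ip u{b-a}]$. In an orthonormal basis
containing $e$, the squared coordinates of $u$ have equal means and sum to $1$.
Thus $\E s^2=1/m$, and the right side has mean $2\delta\Delta/m$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $w\in K$ with $\|w\|\le\rho$, and put $b_t=wx_t$. Projecting onto $K$ does
not increase the distance to $w$. Moreover $\|u_tx_t^{\top}\|\le D$ and
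$\ip{u_tx_t^{\top}}{w-w_t}=\ip{u_t}{b_t-a_t}$. Expanding the square gives
\[
\|w_{t+1}-w\|^2\le\|w_t-w\|^2-2\eta\,\frac m\delta\,y_t\ip{u_t}{b_t-a_t}
+\frac{\eta^2m^2D^2}{\delta^2}\,y_t^2 .
\]
By induction every $w_t$ is square integrable, so we may take expectations.
Given $\F_t$, the points $a_t$ and $b_t$ are fixed and $u_t$ is uniform.
Hence~\eqref{eq:feedback} and Lemma~\ref{lem:reflect} give
\[
2\eta\,\big(\E[r(b_t)-r(a_t)]-2L\delta\big)
\le\E\|w_t-w\|^2-\E\|w_{t+1}-w\|^2+\frac{\eta^2m^2C^2D^2}{\delta^2}.
\]
Sum over $t$, use $\|w_1-w\|\le\rho$, and divide by $2\eta T$. This
proves~\eqref{eq:general}. With the parameters~\eqref{eq:tuning}, its three
terms equal $L\delta$, $L\delta$ and $2L\delta$. Their sum $4L\delta$ is the
right side of~\eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:auto}}

Note that $L\rho D\le C/2$. If $T\ge m^2$, then~\eqref{eq:tuning} gives
\[
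(L\delta)^2=\frac{m}{\sqrt T}\cdot\frac{L\rho D\,C}{2}\le\frac{C^2}{4}.
\]
Since $\|a_t\|\le\rho D$, we get $|y_t|\le|r(0)|+L\rho D+L\delta\le C$, and
Theorem~\ref{thm:main} applies.

If $T<m^2$, the right side of~\eqref{eq:main} is at least
$2\sqrt{2L\rho DC}\ge4L\rho D$. The Lipschitz condition alone gives
$R_T\le2L\rho D$. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

We have $|y_t|\le L\delta$. Given $\F_t$, the vectors $u_t$ and $-u_t$ have the
same law, so the second condition in~\eqref{eq:feedback} holds. The feedback
therefore has scale $L\delta$, and~\eqref{eq:general} gives
\[
R_T\le\frac{\rho^2}{2\eta T}+\frac{\eta m^2L^2D^2}{2}+2L\delta
=\frac{(m+2)\rho LD}{\sqrt T}.
\]
\qed

\end{document}
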